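# The Exact Asymptotic Form of Bayesian Generalization Error and the Number of Topics in Hierarchical Dirichlet Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent Dirichlet allocation (LDA) with a fixed positive prior, surplus topics increase the Bayesian generalization error. The standard way to avoid choosing the number of topics is the hierarchical Dirichlet process (HDP), which has infinitely many topics and lies outside the algebraic theory of singular models. We determine its generalization error, its marginal likelihood and its posterior number of topics as the number of words $n$ grows. The results hold for almost every true distribution whose number of topics $H_0$ is smaller than both the number of documents and the vocabulary size.

The generalization error has the same leading term as if $H_0$ were known. The free energy has an additional term $+\gamma\log\log n$, where $\gamma$ is the top-level concentration parameter. The posterior number of topics converges to $H_0+\mathrm{Poisson}(\gamma\log 2)$, so the true number has limiting probability exactly $2^{-\gamma}$. A gamma hyperprior on $\gamma$ restores consistency, with an error of exact order $1/\log\log n$. For finite LDA with a learned asymmetric prior the limit law is binomial, and for a Pitman–Yor top level it is negative binomial.

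## 1. Introduction

Latent Dirichlet allocation (LDA) [4] describes each document as a mixture of word distributions, called topics, which all documents share. The number of topics $H$ has to be fixed before inference, and the true number $H_0$ is unknown. When $H>H_0$ the model is singular, and counting parameters no longer gives its generalization error or its marginal likelihood.

For singular models, Watanabe [22] showed that the generalization error $G_n$ and the free energy $F_n$ satisfy

$$\mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1).\tag{1}$$

Here $S_n$ is the empirical entropy, $\lambda$ is the learning coefficient, and $m$ is a positive integer. Hayashi [13] determined $\lambda$ and $m$ for LDA by reducing the problem to the theorem of Aoyagi and Watanabe [2] on matrix factorization. His formula measures the cost of not knowing $H_0$: as $H$ increases, $\lambda$ rises to the value of a model with no topic structure. Related results concern variational LDA [16] and non-negative matrix factorization [14].

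In practice, one often lets the model learn how common each topic is. The hierarchical Dirichlet process (HDP) [20] does this with $H=\infty$. Wallach, Mimno and McCallum [21] did it for finite $H$ and observed that surplus topics then become almost harmless. The theory behind (1) does not cover these priors. This leaves two questions. Does learning the topic weights remove the cost found in [13]? Does the posterior find the true number of topics?

The second question has been studied for ordinary mixtures. Rousseau and Mengersen [19] showed that surplus components are emptied when the Dirichlet parameter is below a threshold. Miller and Harrison [15] proved that Dirichlet and Pitman–Yor process mixtures are inconsistent for the number of components; see also [1]. In certain settings, consistency can be recovered by a hyperprior [3] or by post-processing [11]. For the HDP, posterior contraction rates are known [8, 17], and the prior number of clusters grows like $\log\log n$ [6]. Contraction rates for overfitted LDA are given in [7]. We know of no earlier expansion of the marginal likelihood of the HDP topic model, and no earlier limit law for its posterior number of topics.

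In this paper, we answer both questions in the asymptotic setting of [13]. Section 2 describes the framework. Section 3 states the Main Theorem and sketches its proof. Section 4 gives an example, and Section 5 discusses the results. Complete proofs are in the Appendix.

## 2. Framework of Bayesian Inference and its Theory

Fix the vocabulary size $M$ and the number of documents $N$. A matrix is called stochastic if its entries are non-negative and each column sums to one. The true distribution is given by $P^0=A_0B_0$, where $A_0$ and $B_0$ are stochastic matrices of sizes $M\times H_0$ and $H_0\times N$. "Almost every" refers to Lebesgue measure on such pairs.

The sample $\mathcal D_n=((x_l,z_l))_{l=1}^n$ consists of independent word–document pairs with

$$\Pr(x_l=i,\ z_l=j)=\pi_{ij}:=q_jP^0_{ij},$$

where all document probabilities $q_j$ are positive. Let $n_{ij}$ be the number of occurrences of $(i,j)$, and put $S_n=-n^{-1}\sum n_{ij}\log P^0_{ij}$.

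A topic model defines a prior $\Pi$ for a stochastic $M\times N$ matrix $P$. Its marginal likelihood and free energy are

$$Z_n=\mathbb E_\Pi\prod_{i,j}P_{ij}^{n_{ij}},\qquad F_n=-\log Z_n .$$

The predictive distribution is the posterior mean $\bar P$ of $P$. The generalization error is

$$G_n=K(\bar P),\qquad K(P)=\sum_{i,j}\pi_{ij}\log\frac{P^0_{ij}}{P_{ij}} .$$

For $H_0\le\min(M,N)$, put

$$d=H_0(M+N-H_0)-N,\qquad \lambda_0=d/2 .$$

Let $\lambda(H)$ be the learning coefficient of LDA with $H$ topics and a positive bounded prior. When $A_0$ and $B_0$ are positive and of rank $H_0$, the formula in [13] gives

$$\lambda(H_0)=\lambda_0,\qquad \lambda(H_0+1)=\lambda_0+\frac{\min(M,N)-H_0}{2},\qquad \lambda(H)=\frac{N(M-1)}2\ \text{ for large }H.\tag{2}$$

Thus a surplus topic has a cost exactly when $H_0<\min(M,N)$. The same condition separates the two regimes found below.

## 3. Main Theorem

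We use the two-parameter Poisson–Dirichlet distribution $\mathrm{PD}(\sigma,\gamma)$ of a probability vector $\beta=(\beta_k)$ [18]. It includes three cases.

- **Dirichlet process:** $\sigma=0$ and $\gamma>0$.
- **Pitman–Yor process:** $0<\sigma<1$ and $\gamma>-\sigma$.
- **Finite case:** $\sigma<0$ and $\gamma=|\sigma|H$. Here $\beta\sim\mathrm{Dir}(|\sigma|,\dots,|\sigma|)$ has $H$ entries.

In the first two cases, $\beta_k=W_k\prod_{l<k}(1-W_l)$ with independent $W_k\sim\mathrm{Beta}(1-\sigma,\gamma+k\sigma)$.

**Definition 3.1 (Hierarchical Dirichlet topic model).** Fix $\alpha>0$ and $\eta\in(0,\infty)^M$, and draw $\beta\sim \mathrm{PD}(\sigma,\gamma)$. Given $\beta$, draw independently

$$a_k=(a_{ik})_i\sim\mathrm{Dir}(\eta)\quad\text{for each topic }k,\qquad (b_{kj})_k\sim\mathrm{Dir}(\alpha\beta)\quad\text{for each document }j.$$

For infinite $\beta$, the second law is the Dirichlet process. A word in document $j$ receives topic $k$ with probability $b_{kj}$ and is then drawn from $a_k$. Thus $P=AB$, where $A=(a_{ik})$ and $B=(b_{kj})$.

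The case $\sigma=0$ is the HDP topic model [20]. The finite case is LDA with a learned asymmetric prior [21].

**Definition 3.2 (Number of topics).** For $0\le u<1$, let $T_n(u)$ be the number of topics assigned to at least $n^u$ words of the sample. The number of topics in use is $T_n=T_n(0)$.

Put $\theta=\gamma+\sigma H_0$. This number is positive in the infinite cases, and in the finite case it is positive exactly when $H>H_0$. For $0<s\le1$, define

$$p_k(s)=s^{\theta}\,\frac{\theta(\theta+\sigma)\cdots(\theta+(k-1)\sigma)}{k!}\Big(\frac{1-s^\sigma}{\sigma}\Big)^k,\qquad k=0,1,2,\dots\tag{3}$$

When $\sigma=0$, the quotient $(1-s^\sigma)/\sigma$ means $\log(1/s)$. The binomial series, or the exponential series for $\sigma=0$, gives $\sum_kp_k(s)=1$.

**Theorem 3.1 (Main Theorem).** *Suppose that $1\le H_0<\min(M,N)$ and $\theta>0$. For almost every $(A_0,B_0)$, the following hold.*

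1. *There are a constant $c_0$ and random variables $\chi_n$, converging in law to $\chi^2_d$, such that*
$$F_n=nS_n+\lambda_0\log n+\theta\log\log n+c_0-\frac{\chi_n}{2}+o_p(1),$$
$$nG_n=\frac{\chi_n}2+o_p(1),\qquad \mathbb E[G_n]=\frac{\lambda_0}{n}+o\Big(\frac1n\Big).$$

2. *For every $u\in[0,1)$ and $k\ge0$,*
$$\Pi\big(T_n(u)=H_0+k\mid\mathcal D_n\big)\longrightarrow p_k(s)\quad\text{in probability},\qquad s=\min\Big\{1,\frac1{2-2u}\Big\}.$$

Taking $u=0$ and $u\ge1/2$ gives the following.

**Corollary 3.2.** *The posterior law of $T_n-H_0$ converges to*

- *the Poisson law with mean $\gamma\log2$ for the HDP;*
- *the binomial law with $H-H_0$ trials and success probability $1-2^{-|\sigma|}$ in the finite case;*
- *the negative binomial law (3), with $s=1/2$, in the Pitman–Yor case.*

*In all three cases $\Pi(T_n=H_0\mid\mathcal D_n)\to2^{-\theta}$. The count $T_n(u)$ is posterior consistent for $H_0$ if and only if $u\ge1/2$.*

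These limits do not depend on $M$, $N$, $\alpha$, $\eta$ or the true topics. We next let the model learn $\gamma$ as well.

**Theorem 3.3.** *Let $\sigma=0$, and give $\gamma$ a gamma prior with shape $\nu$ and any rate. Suppose that $1\le H_0<\min(M,N)$, and put $\kappa=\nu+H_0-1$. For almost every $(A_0,B_0)$, part 1 of the Main Theorem holds with $\theta\log\log n$ replaced by $\kappa\log\log\log n$. Moreover,*

$$\Pi(T_n\ne H_0\mid\mathcal D_n)=\frac{\kappa\log2+o_p(1)}{\log\log n}.$$

The assumption on $H_0$ cannot be removed.

**Proposition 3.4.** *Suppose that $\sigma\ge0$ and $H_0\ge\min(M,N)$. For almost every $(A_0,B_0)$ and every $k$, we have $\Pi(T_n\le k\mid\mathcal D_n)\to0$ almost surely.*

**Sketch of Proof of Main Theorem.** The likelihood confines $P$ to distance about $n^{-1/2}$ from $P^0$. Suppose that more than $H_0$ topics have proportions well above $n^{-1/2}$. A matching argument then produces a large minor of $B$ of order $H_0+1$, so $P$ is unlikely to be this close to a matrix of rank $H_0$. This extends the strict inequality $\lambda(H_0+1)>\lambda_0$ in (2) to infinitely many topics, uniformly in $\beta$.

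Hence all but $H_0$ topics are nearly empty. Let $\delta$ be their total weight in $\beta$. The probability that their total proportion is below $n^{-v}$ in every document is about $n^{-vN\alpha\delta}$. Near zero, $\delta$ has density proportional to $\delta^{\theta-1}$, and

$$\int_0^1 n^{-vN\alpha\delta}\delta^{\theta-1}\,d\delta\sim\Gamma(\theta)\,(vN\alpha\log n)^{-\theta}.$$

Emptying the surplus topics therefore costs only a power of $\log n$. They escape the likelihood at $v=1/2$, but they receive no words only at $v=1$. The ratio of the two probabilities is $2^{-\theta}$. ∎

## 4. Example

The experiment in [13] uses $M=10$, $N=5$ and $H_0=2$, so that $\lambda_0=21/2$. The table evaluates the formulas in this setting, with $\sigma=-1$ in the finite models and $\gamma=1$ in the HDP. All entries are theoretical values.

| Topics in the model | $\lambda$, fixed positive prior [13] | $\lambda$, learned weights | Coefficient of $\log\log n$, learned weights | Limit of $\Pi(T_n=2\mid\mathcal D_n)$ |
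|---|---|---|---|---|
| $3$ | $12$ | $21/2$ | $1$ | $1/2$ |
| $4$ | $27/2$ | $21/2$ | $2$ | $1/4$ |
| $5$ | $15$ | $21/2$ | $3$ | $1/8$ |
| $\infty$ | $45/2$ (large $H$) | $21/2$ | $1$ | $1/2$ |

For the HDP, the limiting posterior probabilities of $2$, $3$, $4$ and $5$ topics are approximately $0.500$, $0.347$, $0.120$ and $0.028$.

## 5. Discussion and Conclusion

Learning the topic weights removes the whole leading cost of surplus topics. This holds for all values of the hyperparameters and even for $H=\infty$, which gives a theoretical explanation of the robustness reported in [21]. No threshold like that of [19] appears, because the model can make the Dirichlet parameters $\alpha\beta_k$ of the surplus topics arbitrarily small.

The same mechanism weakens model selection. In (1), the coefficient of $\log\log n$ is a non-positive integer, whereas here it is a positive real number. With $\sigma<0$ fixed, each additional surplus topic reduces the marginal likelihood by a factor of order only $(\log n)^{|\sigma|}$. A criterion such as sBIC [9], used with the coefficients (2), therefore does not approximate the free energy of these hierarchical models.

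For the HDP, the number of topics diverges under the prior and stays tight under the posterior. The surplus topics together receive $o(\sqrt n)$ words, so counting only topics with at least $\sqrt n$ words recovers $H_0$. Truncation [11] and hyperpriors [3] are known remedies in ordinary mixtures. For topic models, Corollary 3.2 gives the sharp truncation exponent, and Theorem 3.3 shows how slowly the hyperprior acts.

Our results keep $M$, $N$ and $\alpha$ fixed. The exceptional null set is not explicit, and we make no claim for true factors with zero entries. The natural scale of the limit is $\log n$, so it may be approached slowly. Sparse true distributions and a growing number of documents are left for future work.

## Appendix A. Proof of Main Theorem

We first separate $H_0$ topics from the remainder. Second, we show that a large remainder is negligible. Third, we integrate out the $H_0$ main topics. Last, we compute the law of the remainder.

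Write $R=H_0$, and assume $R<\min(M,N)$ until the final proof. The letters $c$ and $C$ denote positive constants independent of $n$ and $\varepsilon$. Let $\mathcal M$ be the set of real $M\times N$ matrices of rank $R$ with unit column sums. It is a smooth manifold of dimension $d$. Sections A.1–A.4 apply both to fixed $\gamma$ and to the hyperprior of Theorem 3.3.

### A.1. Decomposition of the prior

Given $\beta$, we may write $b_{kj}=g_{kj}/\sum_lg_{lj}$ with independent $g_{kj}\sim\mathrm{Gamma}(\alpha\beta_k)$. For a set $S$ of $R$ topics, put

$$\delta=\sum_{k\notin S}\beta_k,\qquad\rho_j=\sum_{k\notin S}b_{kj},\qquad\rho=\rho(S)=\max_j\rho_j .$$

Let $A_S=(a_k)_{k\in S}$, $B_S=(b_{kj}/(1-\rho_j))_{k\in S,\,j\le N}$ and $X=A_SB_S$. We call $\omega_S=(\delta,(a_k,b_{k\cdot})_{k\notin S})$ the remainder. Then

$$P=\Psi_{\omega_S}(X):=X\,\mathrm{diag}(1-\rho_j)+\sum_{k\notin S}a_kb_{k\cdot}.\tag{A.1}$$

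Given $\beta$, the pair $(A_S,B_S)$ is independent of $\omega_S$. The columns of $B_S$ are independent $\mathrm{Dir}(\alpha\beta_S)$ vectors, and the $\rho_j$ are independent $\mathrm{Beta}(\alpha\delta,\alpha(1-\delta))$ variables. With $U\sim\mathrm{Beta}(\alpha\delta,1)$,

$$\Pr(\rho_j\le x\mid\delta)=x^{\alpha\delta}\,\frac{\Gamma(\alpha)\,\mathbb E(1-xU)^{\alpha(1-\delta)-1}}{\Gamma(1+\alpha\delta)\Gamma(\alpha(1-\delta))}.$$

Since $\mathbb EU\le\alpha\delta$, it follows, uniformly in $x\le1/2$, that

$$\Pr(\rho\le x\mid\delta)\le C(1-\delta)^Nx^{N\alpha\delta},\qquad \Pr(\rho\le x\mid\delta)=x^{N\alpha\delta}e^{O(\delta)}\quad(\delta\le1/2).\tag{A.2}$$

We use the following standard formula, obtained by $m$ successive size-biased deletions [18]; see also [12]. Suppose that $\gamma+m\sigma>0$ and that $\psi\ge0$ is symmetric in each of its two groups of arguments. Then

$$\mathbb E\sum_{|S|=m}\psi(\beta_S,\beta_{S^c})=\frac{C_m(\gamma)}{m!}\int\mathbb E\,\psi\big((\beta_1,\dots,\beta_m),\delta V\big)\,\delta^{\gamma+m\sigma-1}\prod_{k=1}^m\beta_k^{-1-\sigma}d\beta_k .\tag{A.3}$$

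The integral is over positive $\beta_k$ with $\delta=1-\sum_{k\le m}\beta_k>0$, the vector $V$ has law $\mathrm{PD}(\sigma,\gamma+m\sigma)$, and

$$C_m(\gamma)=\frac{\Gamma(\gamma+1)\prod_{i=1}^{m-1}(\gamma+i\sigma)}{\Gamma(1-\sigma)^m\,\Gamma(\gamma+m\sigma)}.$$

In the finite case with $\gamma+m\sigma=0$, the formula remains true if $\delta^{\gamma+m\sigma-1}d\delta/\Gamma(\gamma+m\sigma)$ is read as the unit mass at zero.

Define a finite measure $\Lambda$ on remainders as follows. Give $\delta\in(0,1)$ the density $C_R(\gamma)\delta^{\theta-1}$, and draw $V\sim\mathrm{PD}(\sigma,\theta)$. Then draw independently

$$a_l\sim\mathrm{Dir}(\eta),\qquad g_{lj}\sim\mathrm{Gamma}(\alpha\delta V_l),\qquad g^0_j\sim\mathrm{Gamma}(\alpha(1-\delta)),$$

and put $b_{lj}=g_{lj}/(g^0_j+\sum_{l'}g_{l'j})$. Under the hyperprior, $\Lambda$ is also integrated over $\gamma$.

### A.2. A large remainder is negligible

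Let $\mathcal G_m$ be the set of stochastic matrices in which every $R$ columns have smallest singular value greater than $1/m$.

**Lemma A.1.** *Fix $m$ and $\zeta\in(0,1)$. For small $\varepsilon$, uniformly in $\beta$,*

$$\Pi\big(P\in\mathcal G_m,\ \mathrm{dist}(P,\mathcal M)\le\varepsilon,\ \rho(S)>\varepsilon^{1-\zeta}\text{ for all }S\ \big|\ \beta\big)\le C\varepsilon^c .$$

*Proof.* Put $x=\varepsilon^{1-\zeta}$ and $\tau=\varepsilon^{\zeta/(2R+2)}$.

*Step 1: small entries have a small sum.* On $(0,1/2]$, the density of $b_{kj}$ at $b$ is at most $C\beta_k/b$. Hence $\mathbb E\sum_kb_{kj}1\{b_{kj}\le y\}\le Cy$ for $y\le1/2$. By Markov's inequality, outside an event of probability $C\sqrt\tau$, every $j$ satisfies

$$\sum_kb_{kj}1\{b_{kj}\le\tau\}\le\sqrt\tau,\qquad\sum_kb_{kj}1\{b_{kj}\le x\tau\}\le x.\tag{A.4}$$

*Step 2: minors do not cancel.* We claim that the following holds outside an event of probability $C\varepsilon^c$. Whenever $k_0,\dots,k_R$ are distinct topics, $j_0,\dots,j_R$ are distinct documents and all $b_{k_lj_l}\ge\varepsilon$, we have

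$$\big|\det(b_{k_lj_{l'}})_{l,l'}\big|\ge\tau^R\prod_{l=0}^Rb_{k_lj_l}.\tag{A.5}$$

This inequality is invariant under scaling of columns, so we may replace $b$ by $g$ in it. Outside an event of probability $C\varepsilon^\alpha$, all column sums of $g$ are at least $\varepsilon$. The diagonal entries $g_l=g_{k_lj_l}$ are then at least $\varepsilon^2$.

The pivots of Gaussian elimination have the form $g_l-s_l$, where $s_0=0$ and $s_l$ does not involve $g_l,\dots,g_R$. If (A.5) fails, there is a first $l$ with $|g_l-s_l|<\tau g_l$. Given $s_l$, this confines $\log g_l$ to an interval of length at most $4\tau$. The density of $\log g_l$ is at most $C\beta_{k_l}$, so this event has conditional probability at most $C\beta_{k_l}\tau$. We also have $\Pr(g_{l'}\ge\varepsilon^2)\le C\beta_{k_{l'}}\log(1/\varepsilon)$.

Integrating out $g_R,\dots,g_0$ in this order bounds the probability of failure for the given indices by

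$$C\tau\log^R(1/\varepsilon)\prod_{l=0}^R\beta_{k_l}.$$

Summing over all indices proves the claim, since $\sum_k\beta_k=1$.

*Step 3: $B$ has a large minor.* Assume (A.4), (A.5), $P\in\mathcal G_m$ and $\rho(S)>x$ for all $S$. Join topic $k$ to document $j$ if $b_{kj}>\tau$.

Any $s\le R$ documents have at least $s$ neighbors. Otherwise, by (A.4), their columns of $P$ would lie within $C\sqrt\tau$ of a matrix of rank less than $s$, contradicting $P\in\mathcal G_m$. By Hall's theorem, any $R$ documents can be matched to distinct topics.

If the graph has a matching of size $R+1$, the product of its entries exceeds $\tau^{R+1}$. If not, König's theorem gives a vertex cover with $s\le R$ topics and at most $R-s$ documents. At least $N-R+s\ge s+1$ documents lie outside the cover, and together they have at most $s$ neighbors. This forces $s=R$, so the cover is a set $S$ of $R$ topics.

Since $\rho(S)>x$, (A.4) provides $k\notin S$ and $j$ with $b_{kj}>x\tau$. Match $R$ documents other than $j$ to $S$, and add the pair $(k,j)$. The product of these entries exceeds $x\tau^{R+1}$, and each entry is at least $\varepsilon$.

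In both cases, (A.5) gives a square submatrix $B_{IJ}$ of order $R+1$ with

$$|\det B_{IJ}|\ge x\tau^{2R+1}=\varepsilon/\tau.\tag{A.6}$$

*Step 4: the minor survives multiplication by $A$.* Condition on any $B$ that has a minor satisfying (A.6), and choose $I,J$ as a function of $B$. Condition also on the topics outside $I$.

Form $P'$ from the columns $J$ of $P$ by keeping the first $R$ rows and appending a row of ones. For a matrix in $\mathcal M$, the same construction is singular. Hence $\mathrm{dist}(P,\mathcal M)\le\varepsilon$ implies $|\det P'|\le C\varepsilon$, and so

$$|\det(P'B_{IJ}^{-1})|\le C\tau.$$

The first $R$ rows of $P'B_{IJ}^{-1}$ are $(a_{ik})_{i\le R,\,k\in I}$ plus constants. Its last row $y$ is constant and satisfies $yB_{IJ}=(1,\dots,1)$. The columns of $B_{IJ}$ are non-negative with sums at most one, so $\max_k|y_k|\ge1$. The determinant is therefore a polynomial of degree $R$ in these $a_{ik}$ with a coefficient of absolute value at least one.

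For such a polynomial, the subset of the unit cube on which its absolute value is at most $C\tau$ has volume $O(\tau^{1/R})$. This is the multivariate Remez inequality [5]. Since $R\le M-1$, the variables $(a_{ik})_{i\le R,\,k\in I}$ have a joint density, which belongs to $L^p$ for some $p>1$. Hölder's inequality bounds the conditional probability by $C\tau^c$. ∎

**Lemma A.2.** *For almost every $P^0\in\mathcal M\cap\bigcup_m\mathcal G_m$ and every $\zeta\in(0,1)$, there is $c>0$ such that, along $\varepsilon=2^{-l}$,*

$$\Pi\big(\|P-P^0\|\le\varepsilon,\ \rho(S)>\varepsilon^{1-\zeta}\text{ for all }S\big)=O(\varepsilon^{d+c}).$$

*Proof.* It suffices to treat fixed $m$ and rational $\zeta$. Denote the probability by $J_\varepsilon(P^0)$. The set $\mathcal M\cap\mathcal G_m$ is relatively compact in $\mathcal M$, so it meets any ball of radius $\varepsilon$ in volume at most $C\varepsilon^d$. Fubini's theorem and Lemma A.1, applied to $\mathcal G_{2m}$, give

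$$\int_{\mathcal M\cap\mathcal G_m}J_\varepsilon\,d\mathrm{vol}\le C\varepsilon^{d+c}.$$

Thus $\sum_{\varepsilon=2^{-l}}\varepsilon^{-d-c/2}J_\varepsilon$ is integrable, and hence finite almost everywhere. ∎

### A.3. The density of the main part

Let $\mathcal W$ be the set of pairs of real matrices, of sizes $M\times R$ and $R\times N$, that have rank $R$ and unit column sums. Multiplication $\Phi:\mathcal W\to\mathcal M$ is a submersion. Indeed, given $(A,B)$, choose $R$ columns $J$ with $B_J$ invertible. For $X\in\mathcal M$ near $AB$, put $A'=X_JB_J^{-1}$ and solve $A'B'=X$. This is a smooth section through $(A,B)$.

For each set $I$ of entries, let $\mathcal W_I\subset\mathcal W$ be the subset on which they vanish. By Sard's theorem, almost every point of $\mathcal M$ is a regular value of all the maps $\Phi|_{\mathcal W_I}$. A submersion pulls null sets back to null sets. Therefore almost every $(A_0,B_0)$ has the following properties, and we fix such a pair from now on:

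- both factors are positive and of rank $R$;
- $P^0$ is a regular value of every $\Phi|_{\mathcal W_I}$;
- $P^0$ satisfies the conclusion of Lemma A.2.

Lengths, inner products and volumes now refer to the Fisher norm $|w|^2=\sum q_jw_{ij}^2/P^0_{ij}$. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $P^0$, and put $\mathcal U=\{X\in\mathcal M:|X-P^0|<2r\}$ for a small fixed $r>0$.

**Lemma A.3.** *Given $\beta_S=(\beta_1,\dots,\beta_R)$, the matrix $X=A_SB_S$ has a density $f(\beta_S,X)$ on $\mathcal U$. It is jointly continuous for positive $\beta_S$, it is positive at $X=P^0$, and*

$$f(\beta_S,X)\le C(1-\delta)^{-N}\beta_1\cdots\beta_R.\tag{A.7}$$

*Proof.* The stochastic factorizations of $P^0$ with $R$ topics form a compact subset of $\mathcal W$. Take one of them, and let $I$ be its set of zero entries. Every column has a nonzero entry, so the entries in $I$ are independent affine coordinates. Since $P^0$ is a regular value of $\Phi|_{\mathcal W_I}$, the product $X$ and these entries $(x_l)_{l\in I}$ extend to a local chart $(X,x,y)$. In this chart, the stochastic pairs are those with $x\ge0$.

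For small $r$, finitely many such charts cover all stochastic factorizations of matrices in $\mathcal U$. A partition of unity then expresses $f$ as a finite sum of terms

$$\Big(\frac{\Gamma(\alpha(1-\delta))}{\prod_k\Gamma(\alpha\beta_k)}\Big)^N\int_{x\ge0}\psi(\beta_S,X,x,y)\prod_{l\in I}x_l^{e_l-1}\,dx\,dy .$$

Here $e_l$ is the Dirichlet parameter, $\eta_i$ or $\alpha\beta_k$, of the entry $l$. The function $\psi\ge0$ is bounded and continuous, with a fixed compact support in $(x,y)$. This proves continuity. Positivity follows from the positive factorization $(A_0,B_0)$.

The prefactor is at most $C(1-\delta)^{-N}\prod_k\beta_k^N$. Each zero in row $k$ of the second factor contributes at most $C/\beta_k$ to the integral. That factor has rank $R$, so each row has at most $N-1$ zeros. This gives (A.7). ∎

Define

$$\bar f(\delta,X)=\frac1{R!}\int_{\sum\beta_k=1-\delta}f(\beta_S,X)\prod_{k=1}^R\beta_k^{-1-\sigma}\,d\beta_1\cdots d\beta_{R-1},$$

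where for $R=1$ the integral means evaluation at $\beta_1=1-\delta$. By (A.7), $\sigma<1$ and dominated convergence, $\bar f$ is bounded and continuous on $[0,1/2]\times\mathcal U$. Moreover, $f_*:=\bar f(0,P^0)>0$.

### A.4. Integrating out the main part

Consider functions on the space of matrices with zero column sums. We call a sequence $\ell_n$ *admissible with limit $\ell$* if $|\ell_n(w)|\le Ce^{-c|w|^2}$, $\ell$ is continuous, and $\ell_n\to\ell$ uniformly on bounded sets. Put

$$w=\sqrt n(P-P^0),\qquad\varepsilon_n=\frac1{\sqrt n\log n},\qquad\mathcal R_n(x)=\{\omega:\ \delta\le(\log n)^{-1/2},\ \rho\le x\}.$$

For a set $\mathcal E$ of remainders, let $[\mathcal E]$ be the event that $|P-P^0|<r$ and $\omega_S\in\mathcal E$ for some $S$.

**Lemma A.4.** *Let $\ell_n$ be admissible with limit $\ell$.*

*(a) If $\mathcal E_n\subset\mathcal R_n(\varepsilon_n)$, then*
$$\mathbb E_\Pi\big[\ell_n(w);[\mathcal E_n]\big]=n^{-d/2}\Lambda(\mathcal E_n)\Big(f_*\int_{\mathcal T}\ell+o(1)\Big).$$

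*(b) If $\mathcal E_n\subset\mathcal R_n(n^{-1/4})$, then $\mathbb E_\Pi\big[|\ell_n(w)|;[\mathcal E_n]\big]\le Cn^{-d/2}\Lambda(\mathcal E_n)$, with $C$ independent of $\mathcal E_n$.*

*(c) For $0<\zeta<1/4$, the integral of $|\ell_n(w)|$ outside $[\mathcal R_n(n^{-1/2+\zeta})]$ is $O(n^{-d/2}e^{-c\sqrt{\log n}})$.*

*Proof.* Suppose that $|P-P^0|<r$ and $\rho(S)\le n^{-1/4}$. For large $n$ we have $X\in\mathcal U$, so the $R$-th singular value of $B_S$ is bounded below. Consequently,

$$\max_jb_{kj}\ge c\qquad(k\in S).\tag{A.8}$$

In particular, $S$ is unique. For $\mathcal E_n\subset\mathcal R_n(n^{-1/4})$, formula (A.3) therefore gives

$$\mathbb E_\Pi\big[\ell_n(w);[\mathcal E_n]\big]=\int_{\mathcal E_n}\Lambda(d\omega)\int\bar f(\delta,X)\,\ell_n\big(\sqrt n(\Psi_\omega(X)-P^0)\big)\,d\mathrm{vol}(X).$$

The inner integral is over $X\in\mathcal U$ with $|\Psi_\omega(X)-P^0|<r$.

The affine map $\Psi_\omega$ changes distances by a factor between $1/2$ and $1$. Any ball of radius $y$ meets $\mathcal U$ in volume at most $Cy^d$. Hence

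$$\int_{\mathcal U}e^{-cn|\Psi_\omega(X)-P^0|^2}d\mathrm{vol}(X)\le Cn^{-d/2},\tag{A.9}$$

which proves (b).

In case (a), both $\delta$ and $\sqrt n\,|\Psi_\omega(X)-X|$ tend to zero uniformly. Write $\mathcal U$ as a graph over $\mathcal T$ and rescale by $\sqrt n$. Dominated convergence shows that the inner integral is $n^{-d/2}(f_*\int_{\mathcal T}\ell+o(1))$, uniformly in $\omega$.

For (c), choose a dyadic $\varepsilon$ between $n^{-1/2}\log n$ and twice that number. The region $\|P-P^0\|>\varepsilon$ contributes $O(e^{-c\log^2n})$. Inside this ball, the event that $\rho(S)>n^{-1/2+\zeta}$ for all $S$ contributes $O(n^{-d/2-c})$, by Lemma A.2.

It remains to treat a set $S$ with $\rho(S)\le n^{-1/4}$ and $\delta>(\log n)^{-1/2}$. By (A.2), (A.7) and (A.9), its contribution given $\beta$ is at most

$$Cn^{-d/2}\,n^{-N\alpha\delta/4}\prod_{k\in S}\beta_k .$$

Since $\sum_S\prod_{k\in S}\beta_k\le1$, summing over $S$ proves (c). ∎

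### A.5. The law of the remainder

Put $t=N\alpha\log n$ and $h(y)=\int e^{-y\delta}\,d\Lambda$. If $x_n=n^{-v+o(1)}$ with $v>0$, then (A.2) gives

$$\Lambda(\mathcal R_n(x_n))=h\big((v+o(1))t\big)+O\big(e^{-c\sqrt{\log n}}\big).\tag{A.10}$$

For fixed $\gamma$,

$$h(y)\sim C_R(\gamma)\Gamma(\theta)\,y^{-\theta}\qquad(y\to\infty).\tag{A.11}$$

The $\Lambda$-measure of $\mathcal R_n(n^{-1/2+\zeta})\setminus\mathcal R_n(\varepsilon_n)$ is therefore $h(t/2)\big((1-2\zeta)^{-\theta}-1+o(1)\big)$. Apply Lemma A.4(b) to this set, part (a) to $\mathcal R_n(\varepsilon_n)$, and part (c) to the rest. Letting $n\to\infty$ and then $\zeta\to0$, we obtain

$$\mathbb E_\Pi\,\ell_n(w)=n^{-d/2}h(t/2)\Big(f_*\int_{\mathcal T}\ell+o(1)\Big)\tag{A.12}$$

for every admissible sequence.

Call $\sum_jb_{lj}$ the *mass* of topic $l$. Fix $0\le u<1/2$, and put $v=1-u$ and $s=1/(2v)$. Let $\mathcal E_n^k$ be the subset of $\mathcal R_n(\varepsilon_n)$ on which

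- exactly $k$ topics of the remainder have mass at least $n^{-v}\sqrt{\log n}$, and
- the other topics of the remainder have total mass at most $n^{-v}/\sqrt{\log n}$.

**Lemma A.5.** *For fixed $\gamma$, we have $\liminf_n\Lambda(\mathcal E_n^k)/h(t/2)\ge p_k(s)$.*

*Proof.* Substitute $\delta=y/t$, and fix $y>0$ and $V$. Put

$$m_l=\max_jg_{lj},\qquad x_0=\frac{n^{-1/2}}{\log^2n},\qquad x_1=n^{-v}\log n,\qquad x_2=\frac{n^{-v}}{\log n}.$$

For $g\sim\mathrm{Gamma}(a)$ with $a\le\alpha$, and for $x\le1$, we have $\Pr(g\le x)=x^ae^{O(a)}$ and $\mathbb E[g\mid g\le x]\le ax$.

Given a set $I$ of $k$ indices, consider the event that $x_1<m_l\le x_0$ for $l\in I$ and $m_l\le x_2$ for $l\notin I$. These events are disjoint for different $I$. By independence and $\sum_lV_l=1$, the probability of this event tends to

$$e^{-vy}\prod_{l\in I}\big(e^{(v-1/2)yV_l}-1\big).$$

Conditionally on the event, $\sum_{l\notin I}\sum_jg_{lj}$ has mean at most $N\alpha\delta x_2=o(x_2)$. Each denominator $g_j^0+\sum_lg_{lj}$ lies between $(\log n)^{-1/4}$ and $(\log n)^{1/4}$ with conditional probability tending to one. Hence $\mathcal E_n^k$ also has conditional probability tending to one. By Fatou's lemma,

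$$\liminf_n\frac{t^\theta\Lambda(\mathcal E_n^k)}{C_R(\gamma)}\ge\int_0^\infty y^{\theta-1}e^{-vy}\,\mathbb E\sum_{|I|=k}\prod_{l\in I}\big(e^{(v-1/2)yV_l}-1\big)\,dy .\tag{A.13}$$

For $k=0$, the right side is $\Gamma(\theta)v^{-\theta}=\Gamma(\theta)2^\theta p_0(s)$. In the finite case with $k>H-R$ there is nothing to prove, since $p_k(s)=0$.

For the other $k$, apply (A.3) to $V$ and change variables to $y_l=yV_l$ for $l\le k$ and $y_0=y-\sum_{l\le k}y_l$. The powers of $y$ cancel, and the right side of (A.13) becomes

$$\frac{C_k(\theta)}{k!}\int_0^\infty y_0^{\theta+k\sigma-1}e^{-vy_0}dy_0\ \Big(\int_0^\infty y_1^{-1-\sigma}\big(e^{-y_1/2}-e^{-vy_1}\big)dy_1\Big)^k .$$

The last integral equals $\Gamma(1-\sigma)(v^\sigma-2^{-\sigma})/\sigma$, which is $\log(2v)$ when $\sigma=0$. The whole expression is thus

$$\Gamma(\theta)\,v^{-\theta-k\sigma}\,\frac{\prod_{i=0}^{k-1}(\theta+i\sigma)}{k!}\Big(\frac{v^\sigma-2^{-\sigma}}\sigma\Big)^k=\Gamma(\theta)\,2^\theta p_k(s).$$

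Comparison with (A.11) completes the proof. ∎

### A.6. Completion of the proof

Put $\phi(x)=x-1-\log x$, $n_j=\sum_in_{ij}$ and $(\xi_n)_{ij}=(n_{ij}-n_jP^0_{ij})/(q_j\sqrt n)$. The likelihood ratio $L_n=\prod(P_{ij}/P^0_{ij})^{n_{ij}}$ satisfies

$$\log L_n=\langle\xi_n,w\rangle-\sum_{i,j}n_{ij}\,\phi(P_{ij}/P^0_{ij}),\qquad nK(P)=n\sum_{i,j}\pi_{ij}\,\phi(P_{ij}/P^0_{ij})\ge c|w|^2.\tag{A.14}$$

We set $L_n(w)=0$ when $P$ is not stochastic. By the central limit theorem, $\xi_n$ tends in law to a standard Gaussian vector for the Fisher norm. Let $\xi_n^{\mathcal T}$ be its orthogonal projection on $\mathcal T$. Then $\chi_n=|\xi_n^{\mathcal T}|^2$ tends in law to $\chi_d^2$.

The normalized counts $(n_{ij}-n\pi_{ij})/\sqrt n$ are tight. It therefore suffices to prove the statements about convergence in probability along any deterministic sequence of count tables, with $n\to\infty$, for which the normalized counts converge. Along such a sequence $\xi_n$ has a limit $\xi$. By (A.14), $L_n$ is then admissible with limit $\exp(\langle\xi,w\rangle-|w|^2/2)$.

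*Free energy.* Equation (A.12) gives

$$Z_ne^{nS_n}=(1+o(1))\,f_*\,(2\pi/n)^{d/2}\,h(t/2)\,e^{\chi_n/2}.\tag{A.15}$$

Together with (A.11), this is the stated expansion of $F_n$.

*Generalization error.* Apply (A.12) to the coordinates of $wL_n(w)$. This gives $\sqrt n(\bar P-P^0)=\xi_n^{\mathcal T}+o(1)$, and hence $nG_n=\chi_n/2+o_p(1)$.

To pass to expectations, consider any sample with $n_{ij}\ge n\pi_{ij}/2$ for all $i,j$. By (A.14),

$$e^{nK(P)/8}L_n\le e^{C|\xi_n|^2-c|w|^2},\qquad L_n\ge e^{-C-|\xi_n|}(1-|w|)_+ .$$

By (A.12), the prior integrals of $e^{-c|w|^2}$ and $(1-|w|)_+$ have a bounded ratio. Convexity of $K$ and Jensen's inequality now give

$$nG_n\le\mathbb E_\Pi[nK(P)\mid\mathcal D_n]\le8\log\mathbb E_\Pi\big[e^{nK(P)/8}\mid\mathcal D_n\big]\le C(1+|\xi_n|^2).$$

The right side is uniformly integrable, because $\mathbb E|\xi_n|^4$ is bounded.

The remaining samples have probability $O(e^{-cn})$. For every sample, $Z_n\le1$, and a neighborhood of the positive matrix $P^0$ has positive prior mass. Hence $\bar P_{ij}\ge e^{-Cn}$ and $G_n\le Cn$, so these samples contribute $o(1/n)$. Thus $n\mathbb E[G_n]\to d/2$, which proves part 1.

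*Number of topics.* Given $A$, $B$ and the sample, the topic labels are independent. An occurrence of $(i,j)$ has label $k$ with probability $a_{ik}b_{kj}/P_{ij}$. On $|P-P^0|<r$, each ratio $n_{ij}/P_{ij}$ lies between $cn$ and $Cn$. Since $\sum_ia_{ik}=1$, we obtain the following fact.

$(*)$ *The number of words assigned to a set of topics of total mass $\mu$ is a sum of independent Bernoulli variables, with mean between $cn\mu$ and $Cn\mu$.*

Let $u<1/2$. On $[\mathcal E_n^k]$, Chebyshev's inequality, (A.8) and $(*)$ show that the $R$ main topics and the $k$ largest other topics each receive at least $n^u$ words, with probability tending to one. By Markov's inequality, the remaining topics together receive fewer than $n^u$ words, with probability tending to one. Both bounds are uniform on $[\mathcal E_n^k]$. Lemmas A.4(a) and A.5 and equation (A.12) therefore yield

$$\liminf_n\Pi\big(T_n(u)=R+k\mid\mathcal D_n\big)\ge p_k(s)\qquad(k\ge0).$$

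The right sides sum to one, so each probability converges to $p_k(s)$.

Let $u\ge1/2$. By Lemma A.4(a) and (A.10)–(A.12), the event $[\mathcal R_n(\varepsilon_n)]$ has posterior probability tending to one. On this event, the remainder receives on average $O(\sqrt n/\log n)$ words, and each main topic receives on average at least $cn$. By $(*)$, $T_n(u)=R$ with posterior probability tending to one. This proves part 2 and the Main Theorem. ∎

## Appendix B. Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* For $\sigma=0$ we have $C_R(\gamma)=\gamma^R$. Let $\nu'$ be the rate of the hyperprior. Integrating $\gamma^R\delta^{\gamma-1}$ over $\gamma$ shows that the $\Lambda$-density of $\delta$ is

$$c_1\,\delta^{-1}\big(\nu'+\log(1/\delta)\big)^{-\kappa-1}$$

for a constant $c_1>0$. Its distribution function is $(c_1/\kappa)(\nu'+\log(1/\delta))^{-\kappa}$, which varies slowly at zero. Karamata's Abelian theorem [10] gives

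$$h(t)\sim(c_1/\kappa)(\log t)^{-\kappa}.$$

Next substitute $\delta=y/t$ in $h(vt)-h(v't)$. Dominated convergence applies on $y\le\sqrt t$, and the rest is exponentially small. By Frullani's integral,

$$\frac{h(vt)-h(v't)}{h(t/2)}=\frac{\kappa\log(v'/v)+o(1)}{\log t},\tag{B.1}$$

uniformly for $v,v'$ in compact subsets of $(0,\infty)$.

The proof of (A.12) now applies with (B.1) in place of (A.11). So do (A.15) and the argument for $G_n$. Since $\log t\sim\log\log n$, this proves the first assertion.

For the second, we divide the parameter space into four regions and use Lemma A.4, (A.10) and (B.1).

1. The complement of $[\mathcal R_n(n^{-1/2+\zeta})]$ has posterior probability $o(1/\log t)$.
2. The event $[\mathcal R_n(n^{-1/2+\zeta})\setminus\mathcal R_n(\varepsilon_n)]$ has posterior probability at most $(C\zeta+o(1))/\log t$.
3. The event $[\mathcal R_n(\varepsilon_n)\setminus\mathcal R_n(1/(n\log n))]$ has posterior probability $(\kappa\log2+o(1))/\log t$.
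4. On $[\mathcal R_n(1/(n\log n))]$, the conditional probability of $T_n\ne R$ is $O(1/\log n)$, by (A.8) and $(*)$.

Letting $\zeta\to0$ gives the upper bound. For the lower bound, the event $[\mathcal R_n(\varepsilon_n)\setminus\mathcal R_n(n^{-1}\log n)]$ also has posterior probability $(\kappa\log2+o(1))/\log t$. On it, $T_n>R$ with probability tending to one, again by (A.8) and $(*)$. ∎

*Proof of Proposition 3.4.* Under the joint law of the parameters and the sample, $T_n$ increases to infinity almost surely, because infinitely many $b_{kj}$ are positive. Thus $\Pi(T_n\le k\mid\mathcal D_n)$ is a non-negative supermartingale whose mean tends to zero, and it tends to zero almost surely. The set $E$ of true matrices for which the conclusion fails therefore satisfies $\Pi(P\in E)=0$.

We show that $E$ is Lebesgue null. Use (A.1) with a fixed set $S$ of $\min(M,N)$ topics. Every positive stochastic matrix $X$ of full rank has a positive factorization of this inner dimension. Indeed, use $X=(XQ^{-1})Q$ or $X=Q(Q^{-1}X)$, where $Q$ is a positive stochastic matrix close to the identity. Multiplication is a submersion at this factorization, by the argument of Section A.3. Hence, given $\beta$, the law of $A_SB_S$ charges every set of such matrices that has positive Lebesgue measure.

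Suppose that $E$ has positive Lebesgue measure. Choose a compact subset $E'$ of positive measure consisting of positive matrices of full rank. For all sufficiently small $\rho$, the set $\Psi_\omega^{-1}(E')$ has the same properties. Small $\rho$ has positive probability, and $\omega_S$ is independent of $A_SB_S$ given $\beta$. It follows that $\Pi(P\in E')>0$, a contradiction.

Finally, for $H_0\ge\min(M,N)$, the polynomial map $(A_0,B_0)\mapsto A_0B_0$ is onto the set of stochastic matrices. Its differential therefore has full rank almost everywhere, and the inverse image of $E$ is null. ∎
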